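\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,enumitem}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\bP}{\mathbb{P}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\dist}{\operatorname{dist}}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{\bf Reinforcement Learning with Quasi-Hyperbolic Discounting:\\ Unconditional Convergence at the Optimal Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Quasi-Hyperbolic (QH) discounting describes an agent who overweights the present. Such an agent may abandon its own optimal plans, so the natural object to learn is a Markov Perfect Equilibrium (MPE). The existing model-free algorithm for this task is guaranteed to find an MPE only on the event that it converges. We show that this event can have probability zero, for all admissible stepsizes and all initializations. We then give a model-free algorithm that, in every finite Markov decision process, converges almost surely to a single MPE and its Q-value function. No uniqueness, isolation, or contraction condition is needed. The error of the last iterate is $O(\sqrt{\log\log n/n})$, and we prove that this rate is optimal. An extension converges at the same rate to an MPE with the highest return. Both guarantees also hold when the data come from a single trajectory.
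\end{abstract}

\section{Introduction}

Reinforcement Learning (RL) usually gives the weight $\gamma^n$ to a reward that lies $n$ steps ahead. With these weights, a plan that is optimal today is still optimal tomorrow. People behave differently: they favor immediate rewards and revise their plans as time passes. Quasi-Hyperbolic (QH) discounting \cite{PP,Laibson} captures this through the weights $1,\sigma\gamma,\sigma\gamma^2,\ldots$, where $\sigma<1$ measures the bias towards the present.

A QH agent can be viewed as a sequence of selves with conflicting preferences. A stationary policy that no self wishes to leave is a Markov Perfect Equilibrium (MPE). Every finite Markov Decision Process (MDP) has one \cite{JN}, though it may have to be stochastic.

Eshwar, Motwani, Roy, and Thoppe \cite{EMRT} introduced a model-free critic-actor method for finding an MPE. Their main theorem has three parts: the critic is bounded, the actor becomes greedy if the critic is frozen, and the limit is an MPE \emph{if} the iterates converge. Whether they converge was left open.

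Other work on time-inconsistent problems needs additional structure. Lesmana and Pun \cite{LP} consider finite horizons. Policy iteration \cite{HYZ} and model-free learning \cite{MF} have been studied for entropy-regularized problems in continuous time. For infinite-horizon MDPs with a known model, Cao and Wang \cite{CW} prove that regularized policy iteration converges under sufficiently strong discounting, and show that it can cycle otherwise. We know of no earlier model-free method that provably converges to an exact MPE in every finite MDP with QH discounting.

We aim to provide such a method, and there are two obstacles. Firstly, the equilibrium equations are nonsmooth, and no contraction is available for them. Secondly, MPEs can form a continuum. This happens even in the inventory problem of \cite{EMRT}; see Section~\ref{sec:inventory}. Hence, approaching the set of MPEs does not imply convergence, and one cannot get a rate by linearizing around an isolated solution.

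This paper makes three contributions. Firstly, we give a stochastic approximation algorithm that converges almost surely to a single MPE in every finite MDP. With self-tuned stepsizes, its error is $O(\sqrt{\log\log n/n})$, and we prove a matching lower bound. Secondly, we show how to obtain the same rate while making the limit an MPE with the highest return. Finally, we show that a change of algorithm is necessary. For every $\sigma,\gamma\in(0,1)$, there is a three-state MDP on which the method of \cite{EMRT} almost surely fails to converge.

\section{Setup, Goal, Algorithms, and Main Results}

We begin with the learning problem, and then state the algorithms and their guarantees.

\subsection{Setup and Goal}

Consider an MDP with finitely many states, a finite nonempty action set at each state, and $d$ state-action pairs in all. The transition kernel $\cP$ is unknown. As in \cite{EMRT}, the learner can evaluate the reward function $r$, and $|r|\le r_{\max}$. Fix $\sigma\in[0,1]$ and $\gamma\in[0,1)$. The QH Q-value function of a stationary policy $\pi$ is
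\[
Q_\pi(s,a)=r(s,a)+\sigma\,\bE_\pi\Big[\sum_{n\ge1}\gamma^n r(s_n,a_n)\,\Big|\,s_0=s,\ a_0=a\Big].
\]
Its entries are bounded in absolute value by $R:=r_{\max}/(1-\gamma)$. It is the unique fixed point of the sup-norm contraction
\[
T^\pi W(s,a)=r(s,a)+\gamma\sum_{s',a'}\cP(s'|s,a)\pi(a'|s')\big[W(s',a')-(1-\sigma)r(s',a')\big].
\]
Let $\lambda(W)$ be the set of policies that, at each state $s$, use only maximizers of $W(s,\cdot)$. A policy $\pi$ is an MPE if $\pi\in\lambda(Q_\pi)$. Kakutani's theorem, applied to $\pi\mapsto\lambda(Q_\pi)$, shows that one exists.

A \emph{sweep} is a table $\xi$ of independent next states $\xi(s,a)\sim\cP(\cdot|s,a)$. Independent sweeps are the data used in \cite{EMRT}. We want to turn them into iterates that converge to $(Q_{\pi^*},\pi^*)$ for some MPE $\pi^*$, while storing only $O(d)$ numbers. Throughout, $\|\cdot\|$ is the Euclidean norm and $x^\pm=\max\{\pm x,0\}$.

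\subsection{MPE-learning Algorithms}

One table $\theta\in\bR^d$ represents both the actor and the critic. Define $\tau_\theta(s)$ by $\sum_a(\theta(s,a)-\tau_\theta(s))^+=1$, and set
\begin{equation}\label{e:split}
\pi_\theta(a|s)=(\theta(s,a)-\tau_\theta(s))^+,\qquad W_\theta(s,a)=\min\{\theta(s,a),\tau_\theta(s)\}.
\end{equation}
Thus $\pi_\theta$ is the Euclidean projection of $\theta$ onto the set of policies, and $W_\theta=\theta-\pi_\theta$. Both are Lipschitz in $\theta$. With $v_\theta(s)=\tau_\theta(s)-(1-\sigma)\sum_a\pi_\theta(a|s)r(s,a)$, the sampled and mean residuals are
\[
\delta(\theta,\xi)(s,a)=r(s,a)+\gamma v_\theta(\xi(s,a))-W_\theta(s,a),\qquad \Phi(\theta)=\bE\,\delta(\theta,\xi).
\]

Let $\Theta=[-R,R+1]^d$. For a family $B=(B_s)$ of nonempty action sets, put $\tau^B_\theta(s)=(\sum_{a\in B_s}\theta(s,a)-1)/|B_s|$. The \emph{cell} $C_B$ is the polytope of all $\theta\in\Theta$ such that
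\begin{equation}\label{e:cell}
\theta(s,a)\ge\tau^B_\theta(s)\ \text{ for }a\in B_s,\qquad \theta(s,a)\le\tau^B_\theta(s)\ \text{ for }a\notin B_s.
\end{equation}
On $C_B$ we have $\tau_\theta=\tau^B_\theta$, so \eqref{e:split} gives an affine formula for $\delta(\cdot,\xi)$. Every $\theta\in\Theta$ lies in the cell with $B_s=\operatorname{supp}\pi_\theta(\cdot|s)$. Let $J(\theta,\xi)$ be the matrix of the affine formula for that cell. Our method is Algorithm~\ref{alg:main}, where $\Pi_\Theta$ is the projection onto $\Theta$.

\begin{algorithm}[ht]
\caption{Residual MPE-learning}\label{alg:main}
\begin{algorithmic}[1]
\STATE {\bf Initialize:} any $\theta_1\in\Theta$, and $c_1=0$
\FOR{$n=1,2,\ldots$}
\STATE Report $(W_n,\pi_n)=(W_{\theta_n},\pi_{\theta_n})$ and draw two independent sweeps $\xi_n,\xi_n'$
\STATE $\theta_{n+1}\leftarrow\Pi_\Theta\big[\theta_n-\alpha_nJ(\theta_n,\xi_n')^\top\delta(\theta_n,\xi_n)\big]$
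\STATE $c_{n+1}\leftarrow c_n+\alpha_n\langle\delta(\theta_n,\xi_n),\delta(\theta_n,\xi_n')\rangle$
\STATE If $c_{n+1}>1$, \emph{restart}: redraw $\theta_{n+1}$ uniformly from $\Theta$ and set $c_{n+1}\leftarrow0$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\paragraph{Self-tuned stepsizes.}
Call the iterations $2^k\le n<2^{k+1}$ \emph{block} $k$. Let
\[
\ell_k=\sqrt{2^{-k}\log(k+2)},\qquad \Delta_k=\max_{2^k\le n\le2^{k+1}}\|\theta_n-\theta_{2^k}\|.
\]
Starting from $\omega_0=1$, use
\begin{equation}\label{e:tuned}
\alpha_n=\omega_k2^{-k}\ \text{ in block }k,\qquad \omega_{k+1}=\omega_k+\mathbf 1\{\Delta_k>\omega_k^2\ell_k\}.
\end{equation}
This rule needs no information about the MDP.

\paragraph{Selecting the best MPE.}
Fix an initial state distribution $\mu$. The \emph{return} of $\pi$ is $\sum_{s,a}\mu(s)\pi(a|s)Q_\pi(s,a)$. We estimate it by $g(\theta)=\sum_s\mu(s)\tau_\theta(s)$.

A \emph{label} is a pair $L=(L^+,L^-)$ of sets of state-action pairs. Given $L$, append to $\delta(\theta,\xi)$ the coordinates
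\[
(\theta(s,a)-\tau_\theta(s))^+\ \text{ for }(s,a)\in L^+,\qquad (\theta(s,a)-\tau_\theta(s))^-\ \text{ for }(s,a)\in L^-.
\]
These are affine on every cell, and we extend $J$ accordingly. Write $\Phi_L$ for the mean of the extended residual. A \emph{copy} is a fresh run of Algorithm~\ref{alg:main} on the extended residual, with a uniformly random label, $\theta_1=0$, and the stepsizes \eqref{e:tuned}. Algorithm~\ref{alg:best} keeps one copy at a time and reports its iterates.

\begin{algorithm}[ht]
\caption{Best-MPE-learning}\label{alg:best}
\begin{algorithmic}[1]
\STATE Start a copy
\FOR{stage $k=1,2,\ldots$}
\STATE Run the current copy, with label $L$, for $2^k$ more iterations, reaching $\theta$
\STATE Draw a probe $\vartheta_k$ uniformly from $\Theta$
\STATE Compute the sample means $\hat\Phi_L(\theta)$ and $\hat\Phi(\vartheta_k)$ from $2^k$ fresh sweeps
\STATE $S_k\leftarrow g(\theta)-\|\hat\Phi_L(\theta)\|\log k$,\quad $S_k'\leftarrow g(\vartheta_k)-\|\hat\Phi(\vartheta_k)\|\log k$
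\STATE If $S_k'>S_k+1/k$, discard the copy and start a new one
\ENDFOR
\end{algorithmic}
\end{algorithm}

\subsection{Main Results}

Our only assumption concerns the stepsizes. Let $\cF_n$ be the history before $\xi_n$ and $\xi_n'$ are drawn.
\begin{enumerate}[label=$\mathcal A_\arabic*$.]
\item \textbf{Stepsizes:} $\alpha_n\in(0,1]$ is $\cF_n$-measurable and, almost surely, $\sum_n\alpha_n=\infty$ and $\sum_n\alpha_n^2<\infty$.
\end{enumerate}
This holds for all stepsizes allowed in \cite{EMRT}. It also holds for \eqref{e:tuned}, since $1\le\omega_k\le k+1$.

\begin{theorem}\label{th:main}
Run Algorithm~\ref{alg:main} on any finite MDP, with stepsizes that satisfy $\mathcal A_1$.
\begin{enumerate}[label=(\roman*)]
\item For every $n$, we have $\|W_n\|_\infty\le R+1$ and $\pi_n\in\lambda(W_n)$.
\item Almost surely, there are finitely many restarts and $(W_n,\pi_n)\to(Q_{\pi^*},\pi^*)$ for some (random) MPE $\pi^*$.
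\item With the stepsizes \eqref{e:tuned}, almost surely,
\begin{equation}\label{e:rate}
\limsup_{n\to\infty}\sqrt{\frac{n}{\log\log n}}\,\Big(\|W_n-Q_{\pi^*}\|+\|\pi_n-\pi^*\|\Big)<\infty.
\end{equation}
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:best}
Run Algorithm~\ref{alg:best} on any finite MDP, and let $(W_n,\pi_n)$ be its latest report after $n$ sweeps. Almost surely, \eqref{e:rate} holds for an MPE $\pi^*$ whose return is the highest among all MPEs.
\end{theorem}

\begin{remark}
In \cite[Theorem 1]{EMRT}, greediness holds in the limit for a frozen critic, and convergence is a hypothesis. Here greediness holds at every iteration, and convergence is a conclusion, with a rate. Our guarantees are asymptotic. The constant in \eqref{e:rate} may depend on the MDP and the run, and we claim no polynomial bound on the time of the last restart.
\end{remark}

Synchronous sampling is not essential. Along a trajectory, record the first successor seen for each state-action pair. When the table is full, use it as a sweep and begin a new table.

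\begin{corollary}\label{cor:traj}
Suppose the sweeps are built from one trajectory, under any non-anticipating rule that almost surely tries every pair infinitely often. Then Theorems~\ref{th:main} and~\ref{th:best} remain valid. If the rule is a fixed policy with full support and an irreducible state chain, then $n$ in \eqref{e:rate} can be taken to be the length of the trajectory.
\end{corollary}

Next, we show that the rate is optimal, including its $\log\log n$ factor.

\begin{theorem}\label{th:lower}
Let $\sigma,\gamma\in(0,1)$. There is a family of three-state MDPs, indexed by $q$ in an interval and each with a unique MPE $\pi^*$, with the following property. For any algorithm that reports $(W_n,\pi_n)$ after $n$ sweeps, and for almost every $q$,
\[
\limsup_{n\to\infty}\sqrt{n/\log\log n}\;\|\pi_n-\pi^*\|>0\quad\text{almost surely}.
\]
The same is true of $\|W_n-Q_{\pi^*}\|$.
\end{theorem}

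Our last result concerns the algorithm of \cite{EMRT}. It sets $\pi_n(\cdot|s)=\operatorname{softmax}\psi_n(s,\cdot)$. For each $(s,a)$, it draws $s'\sim\cP(\cdot|s,a)$ and $a'\sim\pi_n(\cdot|s')$, and updates
\begin{equation}\label{e:old}
\begin{aligned}
W_{n+1}(s,a)&=W_n(s,a)+\alpha_n\big[r(s,a)-(1-\sigma)\gamma r(s',a')+\gamma W_n(s',a')-W_n(s,a)\big],\\
\psi_{n+1}(s,a)&=\psi_n(s,a)+\beta_n\big[W_n(s,a)-\langle\pi_n(\cdot|s),W_n(s,\cdot)\rangle\big].
\end{aligned}
\end{equation}
Call its stepsizes \emph{admissible} if both sequences are deterministic, nonincreasing, in $(0,1]$, square summable but not summable, and $\alpha_n/\beta_n\to0$. These are the conditions imposed in \cite{EMRT}.

\begin{theorem}\label{th:fail}
For every $\sigma,\gamma\in(0,1)$, there is a three-state MDP with deterministic transitions and a unique MPE on which the following holds. For all admissible stepsizes and all initial values, the policies $\pi_n$ generated by \eqref{e:old} almost surely do not converge.
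\end{theorem}

\section{Our Algorithm Design}\label{sec:design}

The actor in \eqref{e:old} sums past critic values, while the critic lags behind the actor. Near a stochastic MPE, these delays can create growing oscillations. Algorithm~\ref{alg:main} avoids them by combining three known ideas.

The first is the parametrization \eqref{e:split}. It is that of Minty and Robinson \cite{Minty,Robinson}, and $\pi_\theta$ is also known as sparsemax \cite{MA}. It turns the MPE conditions into one continuous, piecewise affine equation.

\begin{proposition}\label{prop:zero}
For every $\theta\in\bR^d$, we have $\pi_\theta\in\lambda(W_\theta)$. The zero set of $\Phi$ in $\bR^d$ is
\[
Z=\{Q_\pi+\pi:\ \pi\text{ is an MPE}\},
\]
which is a nonempty subset of $\Theta$. For an MPE $\pi$ and $\theta=Q_\pi+\pi$, we have $(W_\theta,\pi_\theta)=(Q_\pi,\pi)$, and $g(\theta)$ is the return of $\pi$.
\end{proposition}

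The second idea is Baird's residual gradient with double sampling \cite{Baird}, which we apply to $\|\Phi\|^2/2$. This function need not be smooth or convex. However, it has a useful local property. Call $(z,\rho)$ a \emph{trap} if $z\in Z$, $\rho>0$, and every cell that meets the closed ball of radius $\rho$ about $z$ contains $z$. As there are finitely many cells and they are closed, each $z\in Z$ gives a trap for all small $\rho$. Let $\bar J(\theta)=\bE J(\theta,\xi)$. For $\theta\in\Theta$ in the ball of a trap, $\bar J(\theta)(\theta-z)=\Phi(\theta)-\Phi(z)=\Phi(\theta)$, and so
\begin{equation}\label{e:key}
\langle\theta-z,\ \bar J(\theta)^\top\Phi(\theta)\rangle=\|\Phi(\theta)\|^2.
\end{equation}
Thus the mean update direction never points away from $z$, even when $z$ is not isolated or lies on a cell boundary.

The third idea is to restart at random when a test fails, as in regret testing for finite games \cite{FY,GL}. Our counter $c_n$ estimates the sum of $\alpha_n\|\Phi(\theta_n)\|^2$ since the last restart. By \eqref{e:key}, this sum stays small once the iterates are close to an MPE, whereas it diverges if they keep away from $Z$.

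The update is cheap. For $y\in\bR^d$, let $m(s)$ be $\gamma$ times the sum of $y$ over the pairs that $\xi$ sends to $s$. Let $\bar r(s)$ be the average of $r(s,\cdot)$ over $B_s=\operatorname{supp}\pi_\theta(\cdot|s)$. Then $(J(\theta,\xi)^\top y)(s,a)$ equals $-y(s,a)$ for $a\notin B_s$, and
\[
\frac{m(s)-\sum_{b\in B_s}y(s,b)}{|B_s|}-(1-\sigma)\,m(s)\,\big(r(s,a)-\bar r(s)\big)\quad\text{for }a\in B_s.
\]
Since $\tau_\theta$ can be found by sorting, an iteration takes $O(d\log(2d))$ arithmetic operations. Both algorithms store $O(d)$ numbers, and neither estimates $\cP$.

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:zero}}

If $\pi_\theta(a|s)>0$, then $W_\theta(s,a)=\tau_\theta(s)=\max_bW_\theta(s,b)$. Hence $\pi_\theta\in\lambda(W_\theta)$ and $\Phi(\theta)=T^{\pi_\theta}W_\theta-W_\theta$. So $\Phi(\theta)=0$ exactly when $W_\theta=Q_{\pi_\theta}$, and then $\pi_\theta$ is an MPE.

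Conversely, let $\pi$ be an MPE and $\theta=Q_\pi+\pi$, which lies in $\Theta$. Then $(\theta(s,a)-\max_bQ_\pi(s,b))^+=\pi(a|s)$. Therefore $\tau_\theta(s)=\max_bQ_\pi(s,b)$, and the remaining claims follow. \qed

\subsection{Proof of Theorem~\ref{th:main}(i) and (ii)}

Part (i) follows from Proposition~\ref{prop:zero} and $W_n=\theta_n-\pi_n$. For the rest, define
\[
M_n=J(\theta_n,\xi_n')^\top\delta(\theta_n,\xi_n)-\bar J(\theta_n)^\top\Phi(\theta_n),\qquad
M_n'=\langle\delta(\theta_n,\xi_n),\delta(\theta_n,\xi_n')\rangle-\|\Phi(\theta_n)\|^2.
\]
These are bounded martingale differences, because the two sweeps are independent. Let $G\ge1$ be a deterministic bound on $\|J^\top\delta\|$ and $\|M_n\|$, and put
\[
e_n(z)=G^2\alpha_n^2-2\alpha_n\langle\theta_n-z,M_n\rangle.
\]

\begin{lemma}\label{lem:trap}
Let $(z,\rho)$ be a trap with $\|\theta_m-z\|\le\rho/2$, and suppose that iterations $m,\ldots,n-1$ have no restart. Suppose also that $\sum_{i=m}^{l-1}e_i(z)\le\rho^2/4$ for every $l\in[m,n]$ such that $\theta_m,\ldots,\theta_{l-1}$ are all within $\rho$ of $z$. Then
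\[
\|\theta_l-z\|^2+2\sum_{i=m}^{l-1}\alpha_i\|\Phi(\theta_i)\|^2\le\rho^2/2,\qquad m\le l\le n.
\]
\end{lemma}

\begin{proof}
If $\|\theta_i-z\|\le\rho$, then \eqref{e:key} and the nonexpansiveness of $\Pi_\Theta$ give
\[
\|\theta_{i+1}-z\|^2\le\|\theta_i-z\|^2-2\alpha_i\|\Phi(\theta_i)\|^2+e_i(z).
\]
Sum these inequalities and use induction on $l$.
\end{proof}

By $\mathcal A_1$ and martingale convergence, the series $\sum\alpha_nM_n$, $\sum\alpha_n\langle\theta_n,M_n\rangle$, and $\sum\alpha_nM_n'$ converge almost surely. On this event, $\sum e_n(z)$ converges for all $z$ simultaneously.

Fix a trap $(z,\rho)$ with $\rho\le1$, and draw the sequence of restart points in advance. Almost surely, infinitely many of them lie within $\rho/2$ of $z$. If there were infinitely many restarts, there would thus be arbitrarily large $m$ with $c_m=0$ and $\|\theta_m-z\|\le\rho/2$. Take a large such $m$, and let the next restart occur in iteration $n\ge m$. By Lemma~\ref{lem:trap}, the counter just before this restart is at most
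\[
\frac14+\alpha_n\|\Phi(\theta_n)\|^2+\sum_{i=m}^n\alpha_iM_i'.
\]
This is less than $1$ for large $m$, a contradiction.

So there are finitely many restarts, and $c_n\le1$ then implies $\sum\alpha_n\|\Phi(\theta_n)\|^2<\infty$. Since $\sum\alpha_n=\infty$ and $\Theta$ is compact, a subsequence of $(\theta_n)$ converges to some $\theta^*\in Z$. For any small $\rho$, apply Lemma~\ref{lem:trap} to the trap $(\theta^*,\rho)$ at a sufficiently late index of this subsequence. All later iterates stay within $\rho$ of $\theta^*$. Hence $\theta_n\to\theta^*$, and Proposition~\ref{prop:zero} gives (ii). \qed

\subsection{Proof of Theorem~\ref{th:main}(iii)}

The point of $Z$ nearest to $\theta$ need not lie in the cell of $\theta$, so \eqref{e:key} may fail for that point. The next lemma supplies a substitute at a comparable distance. It uses Hoffman's bound \cite{Hoffman}: for a feasible finite system of linear inequalities, the distance from any point to the solution set is at most a constant, depending only on the system, times the largest violation at that point.

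\begin{lemma}\label{lem:geom}
There are $\kappa\ge1$ and $\bar u>0$ such that the following hold for all $\theta\in\Theta$.
\begin{enumerate}[label=(\alph*)]
\item $\dist(\theta,Z)\le\kappa\|\Phi(\theta)\|$.
\item If $0<u\le\bar u$ and $\dist(\theta,Z)\le u$, then there is a trap $(z,\rho)$, measurable in $(\theta,u)$, with $\|\theta-z\|\le\rho/2$ and $u\le\rho\le\kappa u$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) On a cell that meets $Z$, this is Hoffman's bound. On any other cell, $\|\Phi\|$ is bounded away from zero.

(b) Let $\cK$ be the finite family of nonempty polytopes of the form $C_B$ or $Z\cap C_B$. Let $\cK(w)$ consist of the members within distance $w$ of $\theta$. There are $h\ge1$ and $\bar w>0$, independent of $\theta$, such that for $w\le\bar w$ the members of $\cK(w)$ have a common point within $hw$ of $\theta$. Indeed, if a subfamily has an empty intersection, the largest distance to its members has a positive minimum on $\Theta$. To every other subfamily, Hoffman's bound applies.

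Put $\bar u=(3h)^{-|\cK|}\bar w$ and $w_j=(3h)^ju$. The families $\cK(w_j)$ increase with $j$, and each contains a set $Z\cap C_B$. Take the least $j$ with $\cK(w_j)=\cK(w_{j+1})$, so that $j<|\cK|$. Let $z$ be the common point of $\cK(w_j)$ nearest to $\theta$, and let $\rho=2hw_j$. Then $z\in Z$ and $\|\theta-z\|\le\rho/2$. A cell within $\rho$ of $z$ is within $3hw_j=w_{j+1}$ of $\theta$. It therefore belongs to $\cK(w_j)$ and contains $z$. Finally, enlarge $\kappa$ to at least $(3h)^{|\cK|}$.
\end{proof}

It suffices to show that $(\omega_k)$ is almost surely bounded. In that case $\omega_k$ is eventually constant, so $\Delta_k=O(\ell_k)$ by \eqref{e:tuned}. For $n$ in block $k$, we then get $\|\theta_n-\theta^*\|\le\Delta_k+\sum_{j\ge k}\Delta_j=O(\ell_k)$, which is \eqref{e:rate}.

Note that the stepsizes \eqref{e:tuned} are nonincreasing, fall by at most a factor $2$ between consecutive blocks, and sum to $\omega_k$ over block $k$.

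\emph{Step 1: windows.} Set
\[
t_n=\sum_{i<n}\alpha_i,\qquad \Lambda=4\kappa^4,\qquad \varepsilon_n=32G\sqrt{(2\Lambda+2)\,\alpha_n\log(t_n+2)}.
\]
In block $k$ we have $t_n\le(k+1)^2$, and hence $\varepsilon_n=O(\sqrt{\omega_k}\,\ell_k)\to0$. Define stopping times, starting from $m_0=1$, as follows. Given $m=m_j$, put $u_j=\max\{\dist(\theta_m,Z),\varepsilon_m\}$. Let $m_{j+1}$ be the first $n$ such that
\[
\big[t_n\ge t_m+\Lambda\ \text{ and }\ \dist(\theta_n,Z)\le u_j/4\big]\qquad\text{or}\qquad t_n\ge t_m+2\Lambda+1.
\]
The stepsizes in the window $[m_j,m_{j+1})$ sum to between $\Lambda$ and $2\Lambda+2$. In particular, $t_{m_j}\ge j$.

\emph{Step 2: noise.} When $u_j\le\bar u$, let $(z_j,\rho_j)$ be the trap that Lemma~\ref{lem:geom} gives for $(\theta_m,u_j)$, where $m=m_j$. Consider the martingale $\sum_{i\ge m}\alpha_i\langle\theta_i-z_j,M_i\rangle/\rho_j$, stopped at $m_{j+1}$ or when $\theta_i$ leaves the ball of the trap. Its increments have the predictable bounds $G\alpha_i$, whose squares sum to at most $V=G^2(2\Lambda+2)\alpha_m$. By the maximal Azuma--Hoeffding inequality, given $\cF_m$, its absolute value ever exceeds $\varepsilon_m/16$ with probability at most
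\[
2\exp\big(-\varepsilon_m^2/(512V)\big)=2(t_m+2)^{-2}\le2(j+2)^{-2}.
\]
Almost surely, this happens for only finitely many $j$. Also, $V\le\varepsilon_m^2/8$ and $\varepsilon_m\le\rho_j$, so $V+2\rho_j\varepsilon_m/16\le\rho_j^2/4$. By (ii), late windows have no restart and satisfy $u_j\le\bar u$. Hence Lemma~\ref{lem:trap} applies to every sufficiently late window.

\emph{Step 3: contraction.} In such a window, any two iterates, including the endpoints, are within $2\rho_j\le2\kappa u_j$ of each other. Lemmas~\ref{lem:trap} and~\ref{lem:geom}(a) also give
\[
\sum_{m_j\le n<m_{j+1}}\alpha_n\dist(\theta_n,Z)^2\le\kappa^2\rho_j^2/4\le\Lambda u_j^2/16.
\]
Suppose that $\dist(\theta_{m_{j+1}},Z)>u_j/4$. Then the window ended through its second condition. Its indices with $t_n\ge t_{m_j}+\Lambda$ have stepsizes that sum to at least $\Lambda$, and all of them satisfy $\dist(\theta_n,Z)>u_j/4$. This contradicts the last display. Therefore, for all large $j$,
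\begin{equation}\label{e:contract}
u_{j+1}\le\max\{u_j/4,\ \varepsilon_{m_{j+1}}\}.
\end{equation}

\emph{Step 4: the gain is bounded.} Suppose that $\omega_k\to\infty$. For large $j$, the times $m_j$ and $m_{j+1}$ then lie in the same block or in adjacent blocks, so $\varepsilon_{m_{j+1}}\ge\varepsilon_{m_j}/2$. By \eqref{e:contract},
\[
u_{j+1}/\varepsilon_{m_{j+1}}\le\max\{u_j/(2\varepsilon_{m_j}),\,1\},
\]
and thus $u_j=\varepsilon_{m_j}$ eventually. A late block $k$ is covered by at most $\omega_k+2$ windows, each starting in block $k-1$ or $k$. Step 3 now yields $\Delta_k=O(\omega_k^{3/2}\ell_k)$. This is eventually below $\omega_k^2\ell_k$, so $\omega_k$ stops increasing, a contradiction. \qed

\subsection{Proofs of Theorem~\ref{th:best} and Corollary~\ref{cor:traj}}

The preceding proofs of convergence and rate use only that the sampled residual is bounded, continuous, and affine on each cell, and that its mean has a zero in $\Theta$. They therefore apply to every label $L$ for which the zero set $Z_L\subseteq Z$ of $\Phi_L$ is nonempty.

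\emph{Step 1: some label isolates a best MPE.} Let $g^*=\max_Zg$. Since $g$ is affine on cells, this maximum is attained at a vertex $z$ of some polytope $Z\cap C_B$. By Proposition~\ref{prop:zero}, the box constraints are redundant for this polytope, so it is described by affine equations and \eqref{e:cell}. Put
\[
L^+=\{(s,a):z(s,a)\le\tau_z(s)\},\qquad L^-=\{(s,a):z(s,a)\ge\tau_z(s)\}.
\]
Then $z\in Z_L$. Every $\theta\in Z_L$ lies in $Z\cap C_B$, and each inequality in \eqref{e:cell} that is tight at $z$ is tight at $\theta$. As $z$ is a vertex, $Z_L=\{z\}$.

By Theorem~\ref{th:main}(iii), there is an $n_0$ such that a copy with this label satisfies $\|\theta_n-z\|\le n^{-1/3}$ for all $n\ge n_0$ with positive probability. Call a copy \emph{good} if it has this label and this property. We may give each copy its own infinite stream of sweeps without changing the law of the algorithm. The copies are then i.i.d., so almost surely infinitely many of them are good.

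\emph{Step 2: the probes.} By Hoeffding's inequality and Borel--Cantelli, both sample means in stage $k$ have error at most $2^{-k/3}$ for all large $k$. Lemma~\ref{lem:geom}(a) gives $g\le g^*+C\|\Phi\|$ on $\Theta$ for a constant $C$. Hence
\begin{equation}\label{e:probe}
S_k'\le g^*+2^{-k/3}\log k\quad\text{for all large }k.
\end{equation}
The events $\|\vartheta_k-z\|\le(\log k)^{-2}$ are independent and have probabilities of order $(\log k)^{-2d}$. They thus occur infinitely often, which shows that $\limsup S_k'=g^*$.

\emph{Step 3: the last copy.} The copy tested in stage $k$ has run for at least $2^k$ iterations. If it is good, then $S_k\ge g^*-O(2^{-k/3}\log k)$ for large $k$, with a constant that does not depend on the copy. By \eqref{e:probe}, a good copy that starts late enough is never discarded. So only finitely many copies are used.

For the last one, $S_k\ge S_k'-1/k$ eventually, and so $\limsup S_k\ge g^*$. Its zero set is nonempty, since otherwise its mean residual would be bounded away from zero and $S_k\to-\infty$. It therefore converges to some $\theta^*\in Z$ at the rate \eqref{e:rate}, and $g(\theta^*)\ge\limsup S_k\ge g^*$. Eventually, its iteration count is at least a constant fraction of the total number of sweeps. This proves Theorem~\ref{th:best}.

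For the corollary, draw each table in advance, when its recording begins. Use its $(s,a)$ entry at the first visit to $(s,a)$, and fresh draws at later visits. This leaves the law of the trajectory unchanged, so each recorded table is a sweep independent of the past. Under a fixed policy as in the statement, the times needed to fill a table have uniformly bounded conditional second moments. By the martingale strong law, the number of sweeps then grows linearly with the length of the trajectory. \qed

\subsection{Proof of Theorem~\ref{th:lower}}

From here on, let $\nu=\gamma(1-\sigma)$. State $0$ is absorbing with reward $0$. State $2$ pays $2/(\sigma\gamma)$ and leads to $0$. At state $1$, the action \emph{wait} pays $0$ and stays at $1$. The action \emph{work} pays $-1$, and leads to $2$ with probability $q$ and to $0$ otherwise. Let $q\in I=(1/2,\,1/2+\nu/4)$.

If an MPE works with probability $p$, then
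\[
Q(1,\text{work})=2q-1,\qquad Q(1,\text{wait})=\gamma\max_aQ(1,a)+\nu p.
\]
If waiting were strictly better, then $p=0$ and $Q(1,\text{wait})=0$. If working were strictly better, then $p=1$ and $Q(1,\text{wait})\ge\nu$. Both are impossible, as $0<2q-1<\nu$. So the actions tie, and $p=(1-\gamma)(2q-1)/\nu$. Thus $p$ and $Q(1,\text{work})$ are nonconstant affine functions of $q$. It remains to bound the error of any estimator of $q$ from $n$ Bernoulli samples. We use a change of measure over many scales, in the spirit of Farrell \cite{Farrell}.

Let $q$ be uniform on $I$, let $\hat q_k$ be the estimate from $100^k$ samples, and let $\epsilon_k=10^{-k-1}\sqrt{\log k}$. By Fubini's theorem, it suffices to show that $|\hat q_k-q|>\epsilon_k$ infinitely often, almost surely. Otherwise, there are $k_0\ge2$ and a compact $I'\subset I$ with
\[
p_0:=\bP\big(q\in I'\text{ and }|\hat q_j-q|\le\epsilon_j\text{ for all }j\ge k_0\big)>0.
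\]
Let $E_k(q)$ be the event that $|\hat q_j-q|\le\epsilon_j$ for $k_0\le j\le k$. Let $F_k(q)$ be the event that $k$ is the first index $j\ge k_0$ with $|\hat q_j-q|>2\epsilon_j$. Put $q'=q+4\epsilon_k$, which lies in $I$ when $q\in I'$ and $k$ is large. Since $4\epsilon_k\le\epsilon_j$ for $k_0\le j<k$, we have $E_k(q)\subseteq F_k(q')$. Cauchy--Schwarz, applied to the likelihood ratio, gives
\[
\bP_q(E_k(q))^2\le\bP_{q'}(F_k(q'))\Big(1+\frac{16\epsilon_k^2}{q'(1-q')}\Big)^{100^k}\le k\,\bP_{q'}(F_k(q')),
\]
where we used $q'(1-q')\ge3/16$. Integrating over $q\in I'$ and using Jensen's inequality, we get $\bP(F_k(q))\ge p_0^2/k$ for all large $k$. This is impossible, because the events $F_k(q)$ are disjoint. \qed

\subsection{Proof of Theorem~\ref{th:fail}}

The example mimics matching pennies, where multiplicative weights are known to be unstable \cite{BP}. Noise is also known to prevent convergence to unstable points on a single timescale \cite{Pemantle}. We give a direct argument that covers every admissible pair of timescales.

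\emph{Step 1: the MDP.} State $0$ is absorbing with reward $0$. For $i\in\{1,2\}$, write $j=3-i$, and let
\[
\chi_1=1,\qquad\chi_2=-1,\qquad b_i=\chi_i(1+\nu/2)/(\sigma\gamma).
\]
At state $i$, the action \emph{stop} pays $b_i$ and leads to $0$. The action \emph{go} pays $b_i+\chi_i$ and leads to $j$. Let $p_i=\pi(\text{go}|i)$ and $D_i=Q_\pi(i,\text{go})-Q_\pi(i,\text{stop})$. The equation $Q_\pi=T^\pi Q_\pi$ gives
\begin{equation}\label{e:D}
D_i=\nu\chi_i(p_j-\tfrac12)+\gamma p_jD_j.
\end{equation}
The policy is an MPE exactly when $D_i>0$ implies $p_i=1$, and $D_i<0$ implies $p_i=0$.

Assume these implications, so that $p_jD_j=D_j^+$. If $D_2\ne0$, then $D_1$ has the same strict sign. If $D_1<0$, then $D_2=\nu/2>0$, a contradiction. If $D_1>0$, then $D_2\ge0$, and adding the two equations gives $D_1+D_2\le\gamma(D_1+D_2)$, again a contradiction. So $D=0$ and $p=(1/2,1/2)$, and this is the unique MPE.

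\emph{Step 2: the recursion.} In \eqref{e:old}, the sequences $W_n(0)$ and $W_n(i,\text{stop})$ are deterministic and converge to $0$ and $b_i$. Let $x_n(i)$ and $D_n(i)$ be the go-minus-stop differences of $\psi_n$ and $W_n$ at state $i$. With $\phi(x)=1/(1+e^{-x})$,
\begin{equation}\label{e:xD}
x_{n+1}=x_n+\beta_nD_n,\qquad D_{n+1}=D_n+\alpha_n\big[F(x_n,D_n)+f_n+\zeta_n\big],
\end{equation}
where
\begin{align*}
F_i(x,D)&=\nu\chi_i(\phi(x_j)-\tfrac12)+\gamma\phi(x_j)D_j-D_i,\\
f_n(i)&=\gamma\big(W_n(j,\text{stop})-b_j-W_n(0)\big),\\
\zeta_n(i)&=\big(I_n(j)-\phi(x_n(j))\big)\big(\nu\chi_i+\gamma D_n(j)\big).
\end{align*}
Here $I_n(j)$ indicates that the action sampled at $j$ is go. The sequence $f_n$ is deterministic and tends to $0$. Below, $c$ and $C$ are positive constants that may change from line to line.

We have $\|D_{n+1}\|_\infty\le(1-(1-\gamma)\alpha_n)\|D_n\|_\infty+C\alpha_n$. So $D_n$ is bounded, and $\sum\alpha_n\zeta_n$ converges almost surely. Suppose the policies converge, with go probabilities $p$, and let $D$ solve \eqref{e:D}. Then $\tilde D_n=D_n+\sum_{l\ge n}\alpha_l\zeta_l$ satisfies
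\[
\|\tilde D_{n+1}-D\|_\infty\le(1-(1-\gamma)\alpha_n)\|\tilde D_n-D\|_\infty+o(\alpha_n),
\]
and hence $D_n\to D$. Since $\sum\beta_n=\infty$, the implications of Step 1 hold for $(p,D)$. Thus $(x_n,D_n)\to0$, and we must show that this has probability zero.

\emph{Step 3: localization.} We have $F(0,0)=0$ and $\partial_xF(0,0)=\frac\nu4\Omega$, where $\Omega(x_1,x_2)=(x_2,-x_1)$. Multiply the nonlinear remainder of $F$ by a smooth cutoff of small radius. This gives a map that equals $F$ on a small ball $U$ about $0$, and whose derivative is everywhere within $\nu/16$ of the derivative of $F$ at $0$. Use this map in \eqref{e:xD} and, outside $U$, replace $\zeta_n$ by independent random signs. The noise of this modified Markov chain is bounded and centered, with conditional second moment at least $c$.

A path that converges to $0$ stays in $U$ from some time on. So it suffices to show that the modified chain, started at any time and state, converges to $0$ with probability zero. By L\'evy's zero-one law, it is enough to find arbitrarily large deterministic $N$ such that, from every state at time $N$, this probability is at most $1-c$.

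\emph{Step 4: a quantity that grows.} Run two independent versions of the modified chain from the same state at time $N$. Let $(X_n,Y_n)$ be their difference. Then $X_N=Y_N=0$ and
\[
X_{n+1}=X_n+\beta_nY_n,\qquad Y_{n+1}=Y_n+\alpha_n(\Gamma_n+\bar\zeta_n),\qquad
\|\Gamma_n-\tfrac\nu4\Omega X_n\|\le\tfrac\nu{16}\|X_n\|+C\|Y_n\|.
\]
The $\bar\zeta_n$ are bounded martingale differences for the joint history $\cF_n$, with conditional second moment at least $c$. The last inequality also holds with $X_{n+1}$ in place of $X_n$, after enlarging $C$. Put $H_n=\langle X_n+\Omega X_n,Y_n\rangle$. Then
\[
H_{n+1}-H_n=\beta_n\|Y_n\|^2+\alpha_n\langle X_{n+1}+\Omega X_{n+1},\ \Gamma_n+\bar\zeta_n\rangle.
\]
The vector $X_{n+1}$ is $\cF_n$-measurable. Also, $\langle X+\Omega X,\Omega X\rangle=\|X\|^2$ and $\|X+\Omega X\|=\sqrt2\|X\|$. Young's inequality and $\alpha_n/\beta_n\to0$ therefore give, for all large $n$,
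\begin{equation}\label{e:drift}
\bE[H_{n+1}-H_n|\cF_n]\ge\tfrac12\beta_n\|Y_n\|^2+\tfrac\nu8\alpha_n\|X_{n+1}\|^2.
\end{equation}
The centered increment is at most $C\alpha_n\|X_{n+1}\|$ in absolute value. By Hoeffding's lemma and the monotonicity of $\alpha_n$, the process $\exp(-cH_n/\alpha_m)$, $n\ge m$, is a supermartingale for a small $c$ independent of $m$. Fatou's lemma yields
\begin{equation}\label{e:escape}
\bP(H_n\to0\,|\,\cF_m)\le\exp(-cH_m/\alpha_m).
\end{equation}

\emph{Step 5: noise starts the growth.} Fix a small $\eta>0$, to be chosen below. For a large $n_0$, put $a=\alpha_{n_0}$ and $b=\eta/a>1$. Split the indices from $n_0$ onwards into consecutive minimal intervals whose $\alpha$-sums are at least $a$. Each of these sums is at most $2a$. The first interval is $\{n_0\}$ and has $\beta$-sum below $b$, while the $\beta$-sums of later intervals tend to infinity.

Let $N'$ be the start of the first interval with $\beta$-sum at least $b$, and let $[N,N')$ be the interval before it. Let $m$ be the least index with $\sum_{N'\le n<m}\beta_n\ge b$. With $v=\sum_{N\le n<N'}\alpha_n^2$, monotonicity gives $v\ge a\alpha_{N'}$, and so
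\[
\sum_{N\le n<m}\alpha_n\le4a,\qquad\sum_{N\le n<m}\beta_n\le3b,\qquad\sum_{N\le n<m}\alpha_n^2\le3v,\qquad bv\ge\eta\alpha_m.
\]
Let $A_n=\sum_{N\le l<n}\alpha_l\bar\zeta_l$. Burkholder's inequality gives $\|A_n\|_{L^4}\le C\sqrt v$ for $n\le m$. Orthogonality of the increments gives $\|A_n\|_{L^2}\ge c\sqrt v$ for $n\ge N'$. Put $y=\max_{N\le n\le m}\|Y_n\|_{L^4}$, which is finite. For $N\le n\le m$,
\[
\|X_n\|_{L^4}\le3by,\qquad\|Y_n-A_n\|_{L^4}\le Ca(b+1)y\le C\eta y.
\]
These constants do not depend on $\eta$, $n_0$, or the state at time $N$. So we can fix $\eta$ small enough that $y\le C\sqrt v$ and $\|Y_n\|_{L^2}\ge c\sqrt v$ for $N'\le n\le m$.

Summing \eqref{e:drift} now gives $\bE H_m\ge cbv$, while $\|H_m\|_{L^2}\le3\sqrt2\,by^2\le Cbv$. By Cauchy--Schwarz,
\[
\bP\big(H_m\ge\tfrac12\bE H_m\big)\ge\frac{(\bE H_m)^2}{4\,\bE H_m^2}\ge c.
\]
On this event $H_m\ge c\alpha_m$, so \eqref{e:escape} gives $\bP(H_n\to0)\le1-c$. If both versions converge to $0$, then $H_n\to0$. By independence, each converges to $0$ with probability at most $\sqrt{1-c}$. Since $N\ge n_0$ is arbitrarily large, Step 3 completes the proof. \qed

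\section{An Inventory Example}\label{sec:inventory}

We illustrate the need to handle non-isolated MPEs with an exact calculation for the inventory problem of \cite{EMRT}. The capacity is $2$. Each item costs $500$ to buy and $50$ to hold, and sells for $900$. The demand is $0$, $1$, or $2$ with probabilities $0.3$, $0.2$, and $0.5$. Also, $\sigma=0.3$ and $\gamma=0.9$.

Raising the stock from $s$ to $y$ earns $500s+f(y)$ in expectation, where $f(0)=0$, $f(1)=115$, and $f(2)=40$. Consider the policy that chooses $y=2$ with probability $p_s$ and $y=1$ otherwise, with $p_2=1$. Both choices have Q-value $500s+u$ exactly when
\begin{align*}
u&=115+0.9\,\big[u-35.5+52.5\,(0.7p_0+0.3p_1)\big],\\
u&=40+0.9\,\big[u+39.5+52.5\,(0.5p_0+0.2p_1+0.3)\big].
\end{align*}
These equations reduce to
\[
2p_0+p_1=89/63,\qquad u=830.5+472.5\,(0.7p_0+0.3p_1).
\]
Ordering nothing at $s=0$ has Q-value $0.9(u-80.5+52.5p_0)<u$. Hence every $(p_0,p_1)\in[0,1]^2$ on this line is an MPE. Up to rounding, the three MPEs reported in \cite{EMRT} are the two endpoints of this segment and its point with $p_0=p_1$. None of them is isolated, and $u$ ranges from $1040.5$ to $1064.125$ along the segment. Theorem~\ref{th:main} still gives convergence to a single MPE. Theorem~\ref{th:best} gives a limit at least as good as the better endpoint.

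\section{Conclusion and Future Directions}

We have shown that an MPE under QH discounting, and even a best one, can be learned without a model in every finite MDP, at the optimal almost-sure rate. We have also shown that the convergence hypothesis in \cite{EMRT} cannot be removed for the algorithm proposed there. Our uniform restarts and probes may take very long to succeed in large MDPs, and we have not tested the algorithms numerically. Natural next steps are to identify classes of MDPs in which this initial phase is short, and to allow function approximation.

\end{document}
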